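# MARGINAL FISHER–RAO GEOMETRY AND ESCAPE FROM MODE COLLAPSE IN GAUSSIAN MIXTURE VARIATIONAL INFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode collapse in variational inference (VI) is usually attributed to local minima of the reverse Kullback–Leibler divergence. We show that it can be caused by the geometry of the algorithm alone. We consider Gaussian mixtures with a fixed common covariance and learned weights, and targets of the same form with collinear modes. With at least as many components as modes, the objective has no spurious local minimizer, whatever the separation. In one dimension, the Wasserstein–Fisher–Rao flow converges to the target from every initialization with distinct means. Yet every rule that switches between the Wasserstein and labeled Fisher–Rao geometries, at speeds bounded above and below, can need time $\exp(R^2/8-R)$ to reach a mode at distance $R$. The Fisher metric of the mixture density itself removes this delay. For two components and two modes in any dimension, its gradient flow converges from almost every initialization in time polynomial in $R$. In one dimension, a regularized version with $O(R^2)$ components has a polynomial guarantee for any number of modes.

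## 1. Introduction

Multimodal posteriors are common in Bayesian inverse problems and machine learning, and they are a main reason to use Gaussian mixtures in variational inference (VI). Minimizing the reverse Kullback–Leibler (KL) divergence nevertheless often returns a mixture that misses modes. Some components merge, others lose their weight, and the optimization stalls. This failure is called mode collapse.

Fisher–Rao geometry is a natural remedy, because its gradient flow on densities is insensitive to energy barriers (Lu et al., 2019). Mixture algorithms do not use this geometry exactly. They take the Fisher metric of the joint law of a point and its component label (Lin et al., 2019; Arenz et al., 2023; Che et al., 2026). Wu et al. (2026) let each component switch between this *labeled* metric and the Wasserstein metric. They prove descent and stationarity for arbitrary switching rules, and leave open how much switching gains beyond Gaussian targets and how else the geometry might be adapted.

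Stationarity does not tell us whether the modes are found. We therefore ask whether a collapsed mixture is really a local minimizer, how quickly a switching rule can leave it, and whether another geometry does better. We answer these questions for location mixtures with collinear modes, a class that contains every two-mode location mixture.

Our contributions are as follows:

- *Collapsed mixtures are saddles.* With at least as many components as modes, every local minimizer equals the target. With fewer components, its error is still superexponentially small once the number of components exceeds a multiple of the squared diameter of the modes.
- *Global convergence.* In one dimension, the unmodified Wasserstein–Fisher–Rao (WFR) flow attains these guarantees from every initialization with distinct means.
- *An exponential lower bound for switching.* In any dimension, no componentwise switching rule with speeds bounded above and below leaves a collapsed state before time $\exp(R^2/8-R)$.
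- *Polynomial time in the marginal geometry.* For two components and two modes in any dimension, the exact natural-gradient flow converges globally in time polynomial in $R$. On the line, a regularized flow handles any number of modes.

**Related work.** Lambert et al. (2022) and Huix et al. (2024) study Wasserstein dynamics for mixture VI, the latter with fixed covariances. Lai and Chen (2026) prove global rates for a single Gaussian and a strongly log-concave target. For separated mixture targets, Che et al. (2026) prove convergence once each component has been matched to a mode. Soletskyi et al. (2025) identify mean alignment and vanishing weights as mechanisms of collapse in a two-component model. We know of no earlier global convergence theorem for an exactly parameterized mixture in reverse KL with arbitrarily many modes.

For maximum likelihood, Jin et al. (2016) construct bad local optima with fixed weights, and Xu et al. (2018) show that learning the weights helps a two-component EM algorithm. That natural gradients avoid plateaus near singular parameters is a longstanding theme of information geometry (Amari et al., 2006). Our results give a global, quantitative instance, and show that the labeled metric loses this property.

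Several tools are borrowed. Counting zeros by total positivity (Karlin, 1968) is used for mixture likelihoods by Lindsay and Roeder (1993) and for exponential sums by Braess (1986). Wu and Yang (2020) use Hermite interpolation for Gaussian mixtures. Our convergence proof adapts the average Lyapunov functions of population dynamics (Hofbauer and Sigmund, 1998). The regularized flow is analyzed with the Bregman argument for Hessian metrics (Alvarez et al., 2004).

## 2. Gaussian mixture VI and two Fisher–Rao geometries

**2.1. Problem setup.** Let $\phi_m$ be the density of $\mathcal N(m,I)$ on $\mathbb R^d$, and let $\phi=\phi_0$. The target, the approximation, and the objective are
$$\pi=\sum_{j=1}^J a_j\phi_{y_j},\qquad q=\sum_{k=1}^K w_k\phi_{m_k},\qquad \mathcal F(q)=\mathrm{KL}(q\|\pi),$$
with distinct $y_j$ and positive $a_j$. We call the $y_j$ modes, but assume no separation. A known common covariance $\Sigma$ reduces to this case by whitening. The mixing measures are $\nu=\sum_j a_j\delta_{y_j}$ and $\mu=\sum_k w_k\delta_{m_k}$.

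**Assumption 2.1** (Collinear modes). The convex hull of the modes is the segment from $0$ to $R\mathbf e$, where $\mathbf e$ is a unit vector.

This assumption is in force throughout. Write $r_k=w_k\phi_{m_k}/q$, and $\bar g(m)=\mathbb E_{\phi_m}[g]$ for any function $g$. Define
$$\psi_q=\log\frac q\phi,\qquad \psi_\pi=\log\frac\pi\phi,\qquad f=\psi_q-\psi_\pi,\qquad \ell(m)=\mathcal F(q)-\bar f(m).$$
The function $\psi_q$ is convex, and $\nabla\psi_q=\sum_k r_km_k$. Moving a small amount of weight to a component at $m$ lowers $\mathcal F$ at rate $\ell(m)$.

**2.2. Labeled dynamics.** With covariances fixed at $I$, the mixture WFR flow of Wu et al. (2026) is
$$\dot m_k=\lambda_m\nabla\ell(m_k),\qquad \dot w_k=\lambda_w w_k\ell(m_k), \tag{2.1}$$
where $\lambda_m=\lambda^{\mathsf W}+\lambda^{\mathsf{FR}}$ and $\lambda_w=\lambda^{\mathsf{FR}}$. At unit speeds, it is the gradient flow for the labeled metric $\sum_k(w_k|\dot m_k|^2+\dot w_k^2/w_k)$.

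For $\lambda\in(0,1]$, a *$\lambda$-switched flow* is an absolutely continuous solution of
$$\dot m_k=G_k(t)\nabla\ell(m_k),\qquad \dot w_k=\gamma(t)w_k\ell(m_k). \tag{2.2}$$
Here $\gamma(t)$ and the eigenvalues of the symmetric matrices $G_k(t)$ lie in $[\lambda,1/\lambda]$. They may depend on the target and on the whole trajectory. After whitening, the Wasserstein choice is $G_k\propto\Sigma^{-1}$ and the Fisher–Rao choice is $G_k\propto I$.

**2.3. Marginal dynamics.** Let $\mathsf T_q$ be the space of linear combinations of the $\phi_{m_k}$ and their first derivatives that have integral zero. The *marginal* Fisher–Rao metric is $\|v\|_q^2=\int v^2/q$. It is a smooth Riemannian metric on mixtures with positive weights and distinct means. Its gradient flow is defined by
$$\int\Big(\frac{\dot q}{q}+f\Big)v=0\qquad\text{for all }v\in\mathsf T_q. \tag{2.3}$$
Along this flow,
$$\frac{\mathrm d}{\mathrm dt}\mathcal F(q_t)=-\mathcal D(q_t),\qquad \mathcal D(q):=\sup_{0\ne v\in\mathsf T_q}\frac{(\int fv)^2}{\|v\|_q^2}. \tag{2.4}$$
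Flows (2.1) and (2.3) use the same target statistics, $\ell(m_k)$ and $\nabla\ell(m_k)$. They differ by a preconditioner that depends only on $q$.

## 3. Mode collapse under the labeled geometries

Call a mean *active* if its weight is positive. Call $q$ *critical* if $\ell$ and $\nabla\ell$ vanish at every active mean. Set
$$\varepsilon_n:=\frac{R^{2n+1}}{\sqrt{(2n)!}}\le R\Big(\frac{eR^2}{2n}\Big)^n.$$

**Theorem 3.1** (No spurious local minimizers). *Let $q\ne\pi$ be critical, with $n$ distinct active means.*

1. *We have $n<J$, the active means lie in $(0,R)\mathbf e$, and $\mathcal F(q)\le\varepsilon_n$.*
2. *The function $z\mapsto\ell(z\mathbf e)$ is positive away from the active means, and has positive second derivative at each of them.*

*Consequently, if $K\ge J$, every local minimizer of $\mathcal F$ over weights in the closed simplex and means in $\mathbb R^d$ satisfies $q=\pi$. If $K<J$, every local minimizer satisfies $\mathcal F(q)\le\varepsilon_K$.*

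Part 2 makes both mechanisms of collapse unstable. A component that has lost its weight regains it, and two merged components separate. In one dimension, this yields convergence from every nondegenerate start.

**Theorem 3.2** (Global convergence of the WFR flow). *Let $d=1$ and $\lambda_m,\lambda_w>0$. From any positive weights and distinct means, the flow (2.1) exists for all time. If $K\ge J$, then $\mathcal F(q_t)\to0$. If $K<J$, then $\lim_t\mathcal F(q_t)\le\varepsilon_K$.*

Both proofs are in Appendix A. The instability behind them is very weak, and switching does not amplify it. Fix $a\in(0,1)$ and consider
$$\pi=a\phi_0+(1-a)\phi_{R\mathbf e}. \tag{3.1}$$
In statements about this target, the constants $C$ and $R_0$ depend only on $a$, and in particular not on $d$.

**Theorem 3.3** (Exponential delay under any switching rule). *Let $K\ge2$ and $R\ge C\log(K/\lambda)$. Initialize with $w_k=1/K$ and $|m_k|\le(\lambda/K)^C$. Then every $\lambda$-switched flow for the target (3.1) satisfies*
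$$\max_k|m_k(t)|\le1,\qquad \mathcal F(q_t)\ge\tfrac12\log\tfrac1a\qquad\text{for all }t\le\exp(R^2/8-R).$$

The proof is in Appendix B. The leading exponent $R^2/8$ is the height of the energy barrier between the modes. Thus the labeled dynamics do not inherit the barrier-free behavior of the Fisher–Rao flow on densities.

## 4. Polynomial-time convergence in the marginal geometry

**4.1. Two modes in any dimension.** For $K=2$, define the alignment $\alpha=|\langle m_2-m_1,\mathbf e\rangle|/|m_2-m_1|$.

**Theorem 4.1** (Global convergence in polynomial time). *Consider the target (3.1) with $R\ge R_0$, and let $K=2$ and $L\ge R$. Start from any positive weights and distinct means of norm at most $L$, with alignment $\alpha_0>0$. Then the flow (2.3) exists for all time, and*
$$\mathcal F(q_t)\le e^{-(t-t_\star)}\qquad\text{for }t\ge t_\star:=L^C\big(1+\log(1/\alpha_0)\big).$$

The bound does not depend on how small the initial weights are or how close the initial means are.

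For an explicit separation, take equal weights and draw two independent means uniformly from the ball in Theorem 3.3. Then $\alpha_0\ge\eta/\sqrt d$ with probability at least $1-\eta$. On this event, the marginal flow reaches error $\varepsilon$ by time
$$R^C\big(1+\log(d/\eta)\big)+\log(1/\varepsilon).$$
From the same start, every $\lambda$-switched flow is still collapsed at time $\exp(R^2/8-R)$.

The proof rests on a gradient inequality. Let $\mathcal S$ be the set of critical values of the single-Gaussian objective $\mathcal V(m)=\mathrm{KL}(\phi_m\|\pi)$.

**Proposition 4.2** (Gradient inequality). *For the target (3.1) with $R\ge R_0$, the set $\mathcal S$ has at most three elements. Let $L\ge R$, and let $q$ have two positive weights, distinct means of norm at most $L$, and alignment $\alpha>0$. Then*
$$\mathcal D(q)\ge L^{-C}\min\Big\{1,\ \mathcal F(q),\ \operatorname{dist}(\mathcal F(q),\mathcal S)+\alpha^4e^{-L^C}\Big\}.$$
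*Moreover, $\mathcal D(q)\ge\mathcal F(q)$ whenever $\mathcal F(q)\le L^{-C}$.*

The marginal gradient can still be exponentially small. However, the flow approaches and leaves each plateau in $\mathcal S$ at an exponential rate, so it pays only the logarithm of that small quantity. Appendix C contains both proofs.

**4.2. Any number of modes on the line.** For more components, we add a small term to the metric that keeps the weights positive and the means distinct. Let $d=1$, and let an interval $(x_-,x_+)$ of length $L\ge1$ contain the modes and the initial means. Write $c=(\int x^i\,\mathrm d\mu)_{i=1}^{2K-1}$ and
$$H_\pm(c)=\Big(\int|x-x_\pm|\,x^{i+j}\,\mathrm d\mu\Big)_{i,j=0}^{K-1},\qquad \mathcal B(c)=-\log\det H_-(c)-\log\det H_+(c).$$
The matrices $H_\pm$ are affine in $c$, so $\mathcal B$ is convex. We keep the objective $\mathcal F$ and use the metric
$$\|\dot q\|_q^2+\tau\,\dot c^\top\nabla^2\mathcal B(c)\,\dot c. \tag{4.1}$$

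**Theorem 4.3** (Many modes). *Let $K\ge21L^2$, with positive initial weights and distinct initial means. There is $\tau_0>0$, depending on $\pi$ and the initialization, such that for every $\tau\in(0,\tau_0]$ the gradient flow of $\mathcal F$ in the metric (4.1) exists for all time and satisfies*
$$\mathcal F(q_t)\le\frac{L^2}{t}+2e^{-K}.$$

The proof is in Appendix D. Theorem 3.3 allows $K$ of order $R^2$, so the exponential separation persists at this size.

## 5. Conclusions

For location mixtures with collinear modes and enough components, collapsed mixtures are not local minimizers. How long they persist depends on the geometry. In the two-mode problem the time is exponential for switched Wasserstein and labeled Fisher–Rao flows, and polynomial for the marginal Fisher–Rao flow.

Our results concern continuous time, fixed covariances, and exact expectations. The marginal flow amplifies exponentially small statistics, so a Monte Carlo version would need further ideas. Non-collinear modes, learned covariances, and a polynomial bound for $K=J\ge3$ remain open.

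## Appendix

Appendix A proves Theorems 3.1 and 3.2, and Appendix B proves the lower bound. Appendices C and D treat the marginal flow and its regularization. We use standard facts about log-concave densities without comment.

## Appendix A. Landscape and global convergence

**A.1. Critical mixtures.**

**Lemma A.1** (Variation diminishing; Karlin, 1968). *Let $g$ be a nonzero signed measure on $\mathbb R$, either finitely supported or with a continuous density of polynomial growth. If $g$ changes sign at most $k$ times, then $g*\phi$ has at most $k$ real zeros, counted with multiplicity.*

*Proof.* The zeros are those of $\hat g(m)=\int e^{mx-x^2/2}\,\mathrm dg(x)$, and there are none if $k=0$. If $g$ changes sign at $x_0$, then $(x-x_0)g$ has one fewer sign change. Its transform is $e^{mx_0}(e^{-mx_0}\hat g)'$. Rolle's theorem completes the induction. □

For finitely supported $g$, this is Descartes' rule of signs for exponential sums.

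*Proof of Theorem 3.1.* Let $m^\perp$ denote the part of $m$ orthogonal to $\mathbf e$. Since $\nabla\psi_\pi$ is parallel to $\mathbf e$, criticality gives
$$0=\sum_kw_k\langle m_k^\perp,\nabla\bar f(m_k)\rangle=\mathbb E_q\Big|\sum_kr_km_k^\perp\Big|^2.$$
Distinct Gaussians are linearly independent, so every active mean lies on $\mathbb R\mathbf e$. Then $f$ depends only on $\langle x,\mathbf e\rangle$, and we may work in one dimension.

The function $f-\mathcal F(q)$ is nonzero and has the sign of $(\mu-e^{\mathcal F(q)}\nu)*\phi$. The measure $\mu-e^{\mathcal F(q)}\nu$ has at most $n$ positive atoms and at most $n+J$ atoms in total. It therefore has at most $\min\{2n,n+J-1\}$ sign changes. Two applications of Lemma A.1 bound the number of zeros of $\ell$ by the same quantity.

Criticality gives $\ell$ a double zero at each of the $n$ active means. Hence $n<J$, these zeros are exactly double, and there are no others. The measure also has exactly $2n$ sign changes, so each active mean has a mode strictly on either side. Thus the active means lie in $(0,R)$. The function $\ell$ does not change sign, and
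$$\int\ell\,\mathrm d\nu=\mathcal F(q)+\mathrm{KL}(\pi\|q)>0. \tag{A.1}$$
This proves part 2.

Both $\psi_q'$ and $\psi_\pi'$ take values in $[0,R]$, so $|f'|\le R$. Gaussian integration by parts gives $|\ell^{(2n)}|\le R\sqrt{(2n-1)!}$. The remainder formula for Hermite interpolation at the $n$ double zeros gives $|\ell|\le\varepsilon_n$ on $[0,R]$. With (A.1), this proves part 1.

Finally, let $q\ne\pi$ be a local minimizer. It is critical, and we show that $n=K$. If some weight is zero, move that mean slightly to a point where $\ell>0$ and give it a small weight. This lowers $\mathcal F$. If active components $j$ and $k$ share a mean $m$, displace them by $sw_k$ and $-sw_j$. The first variation of $q$ vanishes, and $\mathcal F$ changes by
$$-\tfrac12s^2w_jw_k(w_j+w_k)\ell''(m)+o(s^2)<0.$$
Thus $n=K$, and the conclusions follow from part 1. □

**A.2. Convergence of the WFR flow.** We first record a moment bound, valid in every dimension. Let $S=\sum_kw_k|m_k|^2$. The mutual information between point and label is at most $\log K$, so $\mathrm{KL}(q\|\phi)\ge S/2-\log K$. Also $\psi_\pi(x)\le R|\langle x,\mathbf e\rangle|$. Therefore
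$$S/2-R(\sqrt S+1)-\log K\le\mathcal F(q). \tag{A.2}$$

*Proof of Theorem 3.2.* Constants in this proof may depend on the target, the speeds, and the initialization. Put $\beta=\bar\psi_q''\ge0$ and $\beta_\star=\bar\psi_\pi''\ge0$.

*Uniform bounds.* The objective decreases, so $S$ is bounded. Jensen's inequality gives $\psi_q(x)\ge-C(1+|x|)$, and $\psi_q(x)\le x^2/2$ always holds. By convexity, $|\psi_q'(x)|\le C(1+|x|)$. Hence
$$|\ell'(m)|+\beta(m)+|\beta'(m)|\le C(1+|m|), \tag{A.3}$$
and $\ell$ is bounded on compact sets, uniformly in time. The flow is therefore global. The means remain distinct because they solve the same scalar differential equation.

*Limit points.* Suppose that $\mathcal F_\infty=\lim_t\mathcal F(q_t)$ exceeds the claimed bound. Let $\mathcal E$ be the set of critical mixtures with at most $K$ components and objective $\mathcal F_\infty$. By Theorem 3.1, each has fewer than $K$ distinct active means, all in $(0,R)$. As a set of mixing measures, $\mathcal E$ is weakly compact.

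Take times $t_i\to\infty$ at which $\frac{\mathrm d}{\mathrm dt}\mathcal F\to0$. Along a subsequence, the weights converge and the means converge in $[-\infty,\infty]$. Means that diverge have vanishing weight. By dominated convergence, $\ell$ converges locally in $C^2$ to $\mathcal F_\infty-\bar f_\infty$, where $f_\infty$ belongs to the limiting mixture. This limit has a double zero at each active mean. Averaging over those means shows that the limiting mixture has objective $\mathcal F_\infty$, so it belongs to $\mathcal E$.

*Choice of an interval.* The function $\beta_\star$ decays exponentially. Choose $A_0\ge R$ with $\int_{|s|\ge A_0}|s|\beta_\star\le1$. For $q\in\mathcal E$ and $A\ge A'\ge A_0$,
$$\ell(A)-\ell(A')\ge-\int_{A'}^\infty(R-\bar\psi_\pi')\ge-1,$$
and likewise on the left. Also $\ell(\pm\infty)=+\infty$, because the active means lie in $(0,R)$. A finite cover of $\mathcal E$ now gives a single $A\ge A_0$ with $\ell(\pm A)\ge3$ throughout $\mathcal E$.

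Let $\hat m$ be the projection of $m$ onto $[-A,A]$, and put $E(m)=\int_{\hat m}^m(s-\hat m)\beta(s)\,\mathrm ds\ge0$. Along the flow, Taylor's formula gives
$$\ell(m)-(m-\hat m)\ell'(m)\ge\ell(\hat m)+E(m)-\mathbf 1_{|m|>A}. \tag{A.4}$$
By (A.3), $\beta\ge\beta(s)/2$ within distance $c\beta(s)/(1+|s|)\le1$ of $s$. Thus $E(s)\ge c\beta(s)^2$ for $|s|\ge2A+2$, and
$$\beta(s)\le C(1+E(s))\qquad\text{for all }s. \tag{A.5}$$

*A function that increases near collapse.* For $\eta>0$, define
$$\Psi=\frac1{\lambda_w}\sum_k\log w_k-\frac1{2\lambda_m}\sum_k(m_k-\hat m_k)^2+\frac\eta{\lambda_m}\sum_{j<k}\log|m_j-m_k|.$$
It is bounded above, and $\dot\Psi=X+\eta Y$, where
$$X=\sum_k\big[\ell(m_k)-(m_k-\hat m_k)\ell'(m_k)\big],\qquad Y=\sum_{j<k}\frac{\ell'(m_j)-\ell'(m_k)}{m_j-m_k}.$$
Since $\ell''\ge-\beta$, (A.5) gives $Y\ge-C(1+\sum_kE(m_k))$. For small $\eta$, (A.4) then gives
$$\dot\Psi\ge\sum_k\big[\ell(\hat m_k)-\mathbf 1_{|m_k|>A}\big]-1. \tag{A.6}$$
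In particular, $\dot\Psi$ is bounded below.

Now regard $X$ and $Y$ as continuous functions on the compact set $\mathcal E\times[-A,A]^K$, with the first factor determining $\ell$. There $X\ge0$. If $X=0$, all $K$ points are active means of the critical mixture, so two coincide. Coinciding pairs contribute $\ell''>0$ to $Y$, and the other pairs contribute zero. Thus $Y>0$ wherever $X=0$. For small $\eta$, the function $X+\eta Y$ has a positive minimum on this set.

At late times when the dissipation is below a small fixed threshold, $\ell$ is close in $C^2[-A,A]$ to that of an element of $\mathcal E$. If all means lie in $[-A,A]$, the preceding paragraph gives $\dot\Psi\ge c>0$. Otherwise (A.6) gives $\dot\Psi\ge1/2$. The dissipation is integrable, so the remaining times have finite measure. Hence $\Psi\to\infty$, a contradiction. □

## Appendix B. The lower bound for switched flows

*Proof of Theorem 3.3.* In this proof, $P$ denotes a changing quantity of the form $(K/\lambda)^C$. Work in the region $\mathcal U$ where $w_k\ge1/(2K)$ and $|m_k|\le1$ for all $k$. There the labeled and Euclidean metrics agree up to a factor $P$. Write
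$$\mathcal F=\mathcal F_0+\log\frac1a-\mathcal P,\qquad \mathcal F_0=\mathrm{KL}(q\|\phi),\qquad \mathcal P=\mathbb E_q\log(1+e^{u_\star}),$$
where $u_\star(x)=R\langle x,\mathbf e\rangle-R^2/2+\log\frac{1-a}a$. Both $\log(1+e^u)$ and its derivative are at most $e^{u/2}$. On $\mathcal U$, it follows that $\mathcal P$ and the norm of its labeled gradient are at most
$$\epsilon:=CR\exp(-R^2/8+R/2).$$

Let $g$ be the norm of the labeled gradient of $\mathcal F_0$, and let $\varrho=\max_k|m_k|$. The derivative of $\mathcal F_0$ in the direction $\dot m_k=m_k$ is $\mathbb E_q|\nabla\psi_q|^2$. The Gaussian logarithmic Sobolev inequality bounds this below by $2\mathcal F_0$, so $g\varrho\ge2\mathcal F_0$.

In the direction of the longest mean, $q$ has second moment $1+s$ with $\varrho^2/(2K)\le s\le1$. Since Gaussians maximize entropy at fixed second moment,
$$\mathcal F_0\ge\tfrac12\big(s-\log(1+s)\big)\ge\frac{\varrho^4}{32K^2}.$$
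Together these estimates give $\mathcal F_0^{3/4}\le Pg$.

Along (2.2), we have $\dot{\mathcal F}_0\le-\lambda g^2/2+P\epsilon^2$, and the speed is at most $P(g+\epsilon)$. Therefore
$$\frac{\mathrm d}{\mathrm dt}(\mathcal F_0+\epsilon^{4/3})^{1/4}\le-\frac{g^2}{P(g+\epsilon)}+P\epsilon\le-\frac gP+P\epsilon.$$
Initially $\mathcal F_0\le\varrho_0^2/2$. While the flow remains in $\mathcal U$, its length up to time $t$ is thus at most $P(\varrho_0^{1/2}+\epsilon^{1/3}+\epsilon t)$. For large $C$ in the hypotheses, this is less than $1/(4K)$ whenever $t\le\exp(R^2/8-R)$. The flow cannot leave $\mathcal U$ by that time. On $\mathcal U$ we have $\mathcal F\ge\log(1/a)-\epsilon$, which completes the proof. □

## Appendix C. The marginal flow with two components

Throughout this appendix the target is (3.1), and constants depend only on $a$ unless stated otherwise.

**C.1. Reduction to a segment.** Put
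$$\Delta=|m_2-m_1|,\qquad n=\frac{m_2-m_1}{\Delta},\qquad m(s)=m_1+sn,\qquad \alpha=\langle n,\mathbf e\rangle.$$
Here $\alpha$ has a sign, which changes under relabeling. Integrals in $s$ are over $[0,\Delta]$.

Let $\sigma(u)=(1+e^{-u})^{-1}$, and define
$$b_\rho(x)=\rho^2\sigma'(\rho x),\qquad B_\rho=b_\rho*\phi,\qquad p_\rho=B_\rho/\rho.$$
Then $p_\rho$ is the density of $Z+W/\rho$, where $Z$ is standard normal and $W$ is an independent standard logistic variable. It is even, log-concave, and strictly decreasing in $|x|$. We have $|B_\rho'|\le\rho B_\rho$ and $|B_\rho''|\le\rho^2B_\rho$. Uniformly in $\rho\ge1$, the density $p_\rho$ is bounded below on compact sets and satisfies $p_\rho(x)\le Ce^{-|x|/2}$.

Set
$$\xi=\frac\Delta2+\frac1\Delta\log\frac{w_1}{w_2},\qquad \zeta=\frac R2+\frac1R\log\frac a{1-a},\qquad z_1=\langle m_1,\mathbf e\rangle-\zeta.$$
Direct differentiation gives $\nabla^2\bar\psi_q(m(s))=B_\Delta(s-\xi)nn^\top$ and $\nabla^2\bar\psi_\pi(m(s))=B_R(z_1+\alpha s)\mathbf e\mathbf e^\top$. The curvatures along the segment, and their integrals, are
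$$\beta(s)=B_\Delta(s-\xi),\qquad \beta_\star(s)=\alpha^2B_R(z_1+\alpha s),\qquad M=\int\beta,\qquad M_\star=\int\beta_\star.$$
Let $\chi=\|\phi_{m_2}-\phi_{m_1}\|_q$. Since $r_2-w_2=w_1w_2(\phi_{m_2}-\phi_{m_1})/q$,
$$M=\Delta\int r_2(\phi_{m_2}-\phi_{m_1})=w_1w_2\Delta\chi^2. \tag{C.1}$$

We use two kinds of tangent vectors. For an affine function $T$ on $[0,\Delta]$ and a unit vector $\omega\perp n$, let
$$v_T=\int T(s)\,\partial_s^2\phi_{m(s)}\,\mathrm ds=\big[T\partial_s\phi_{m(s)}-T'\phi_{m(s)}\big]_0^\Delta,\qquad v_\omega=\langle\omega,x-m_1\rangle(\phi_{m_2}-\phi_{m_1}).$$
Both belong to $\mathsf T_q$, and
$$\int fv_T=\int T(\beta-\beta_\star),\qquad \int fv_\omega=-\frac{\langle\omega,\mathbf e\rangle M_\star}{\alpha},\qquad \|v_\omega\|_q=\chi. \tag{C.2}$$
Finally, with $\bar m=w_1m_1+w_2m_2$, Taylor's formula gives
$$q-\phi_{\bar m}=\int H(s)\,\partial_s^2\phi_{m(s)}\,\mathrm ds,\qquad H(s)=\min\{w_1s,w_2(\Delta-s)\}\le w_1w_2\Delta. \tag{C.3}$$

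**C.2. Comparing two curvature profiles.** The next lemma is a quantitative form of the zero count in Appendix A. It gives a relative bound, so it remains useful when both profiles are exponentially small.

**Lemma C.1.** *Let $N\ge2$, $\Delta,\rho\in[1/N,N]$, $|\tilde\xi|\le N$, and $\xi\in\mathbb R$. Suppose $|\Delta-\rho|+|\xi-\tilde\xi|\ge1/N$. Put $\beta=B_\Delta(\cdot-\xi)$ and $\tilde\beta=B_\rho(\cdot-\tilde\xi)$. Then some affine $T$ with $|T|\le1$ on $[0,\Delta]$ satisfies*
$$\int_0^\Delta T(\beta-\tilde\beta)\ge N^{-C}\int_0^\Delta\tilde\beta.$$

*Proof.* We use the following consequence of Taylor's theorem twice.

(∗) Suppose $|y'|,|y''|\le N^C$ and $|y(x_0)|+|y'(x_0)|\ge N^{-C}$. Then every interval of length $1/N$ containing $x_0$ has a subinterval of length $N^{-C'}$ on which $|y|\ge N^{-C'}$.

*Step 1: before smoothing.* Let $u=\Delta(x-\xi)$, $\tilde u=\rho(x-\tilde\xi)$, $b=\Delta^2\sigma'(u)$, $\tilde b=\rho^2\sigma'(\tilde u)$, and $y=\log(b/\tilde b)$. We claim that $|y|+|y'|\ge N^{-C}$ for $|x|\le2N$.

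Suppose this sum is at most $\delta$ at such a point, where $\delta$ is a sufficiently high power of $1/N$. The identity $\Delta^2=(b'/b)^2+4b$ and its counterpart for $\tilde b$ give $|\Delta-\rho|\le N^C\delta$. Moreover,
$$b=\frac{\Delta^2}{4\cosh^2(u/2)},\qquad \frac{b'}b=-\Delta\tanh(u/2).$$
Hence the values of $(\log\cosh,\tanh)$ at $u/2$ and $\tilde u/2$ differ by at most $N^C\delta$. Values of this map at $s$ and $s'$ differ by at least $c\min\{1,|s-s'|\}$. For equal signs this follows from $|\tanh|+\operatorname{sech}^2\ge1$, and for opposite signs from the second coordinate. Thus $|u-\tilde u|\le N^C\delta$, and then $|\xi-\tilde\xi|\le N^C\delta$. This contradicts the hypothesis.

*Step 2: after smoothing.* Fix $m\in[0,\Delta]$. Let $g=\Delta\sigma(u)-\rho\sigma(\tilde u)$ and $\kappa=\bar g(m)$. The function $g-\kappa$ has the sign of
$$-\kappa+(\Delta-\kappa)e^u+(-\rho-\kappa)e^{\tilde u}+(\Delta-\rho-\kappa)e^{u+\tilde u}.$$
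If $\Delta<\rho$, three sign changes among these coefficients would require $0<\kappa<\Delta-\rho$, which is impossible. The case $\Delta>\rho$ is symmetric, and for $\Delta=\rho$ there are only three exponents. Thus $g-\kappa$ changes sign at most twice.

Choose a polynomial $Q$ of degree at most two with $Q(g-\kappa)\ge0$ and $\int Q^2\phi_m=1$. Expanding $Q$ in Hermite polynomials gives
$$\int|Q|\,|g-\kappa|\,\phi_m\le|\bar g'(m)|+|\bar g''(m)|=|\beta-\tilde\beta|(m)+|\beta'-\tilde\beta'|(m). \tag{C.4}$$

The function $\tilde b\phi_m$ is $1$-strongly log-concave, with integral $\tilde\beta(m)$. Its maximizer $x_0$ satisfies $|x_0-m|\le\rho$, and $\tilde b\phi_m\ge c\tilde\beta(m)$ within distance $1/N$ of $x_0$. On that neighborhood, $\phi_m$ varies by a bounded factor.

Since $g'=b-\tilde b$, Step 1 and (∗) give a subinterval of length $N^{-C}$ on which $|g'|\phi_m\ge N^{-C}\tilde\beta(m)$. On one of its outer thirds, $|g-\kappa|\phi_m\ge N^{-C}\tilde\beta(m)$. The integral of $|Q|$ over that third is at least $N^{-C}$, by equivalence of norms on quadratics and rescaling. The left side of (C.4) is therefore at least $N^{-C}\tilde\beta(m)$. For $Y=\log(\beta/\tilde\beta)$, we conclude that
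$$|Y|+|Y'|\ge N^{-C}\qquad\text{on }[0,\Delta]. \tag{C.5}$$

*Step 3: choosing $T$.* The function $b-\tilde b$ has the sign of $\Delta\cosh(\tilde u/2)-\rho\cosh(u/2)$. By Descartes' rule and Lemma A.1, $\beta-\tilde\beta$ has at most two zeros, and at most one if $\Delta=\rho$.

Suppose it changes sign at most once in $[0,\Delta]$. Choose $T$ with $\max|T|=1$ and $T(\beta-\tilde\beta)\ge0$ there. On an interval of length $1/N$ containing the maximizer of $\tilde\beta$ in $[0,\Delta]$, we have $\tilde\beta\ge cN^{-1}\int_0^\Delta\tilde\beta$. Now (C.5) and (∗) prove the claim. This includes the case $\Delta=\rho$.

Since $|\partial_\rho\log B_\rho(x)|\le2/\rho+|x|+\rho+1$, the claim extends by perturbation to $|\Delta-\rho|\le N^{-C_1}$, for a large constant $C_1$.

In the remaining case, $|\Delta-\rho|>N^{-C_1}$ and both zeros lie in $[0,\Delta]$. Outside this interval, $\beta-\tilde\beta$ has the sign of $\rho-\Delta$, as its exponential tails show. Its integral over $\mathbb R$ is $\Delta-\rho$. Hence $|\int_0^\Delta(\beta-\tilde\beta)|\ge|\Delta-\rho|$. Since $\int_0^\Delta\tilde\beta\le N$, one of $T=\pm1$ suffices. □

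**C.3. The gradient inequality.** Work under the hypotheses of Proposition 4.2, with labels chosen so that $\alpha>0$.

**Lemma C.2.** *Either*
$$|\Delta-R|+|\xi+z_1|+|n-\mathbf e|\le L^{-10}, \tag{C.6}$$
*or*
$$M+M_\star\le L^C\chi\sqrt{\mathcal D}. \tag{C.7}$$

*Proof.* Let $c_0>0$ be a small absolute constant. We first bound the norms of the test vectors. Comparison with the $L^1$ norm gives $\chi\ge c\min\{1,\Delta\}$, and $\|\phi_{m_k}\|_q^2\le1+\chi^2$.

Consider the density proportional to $\phi_{m_k}^2/q$, equivalently to $\phi_{m_k}r_k$. It is $1$-strongly log-concave, and its mean lies within $\Delta$ of $m_k$. So the derivative of $\phi_{m_k}$ in direction $n$ has squared norm at most $(1+\Delta^2)(1+\chi^2)$. Thus
$$\|v_T\|_q\le CL\chi\max|T|\qquad\text{if }\Delta\ge c_0.$$
If $\Delta<c_0$, then $\|\partial_s^j\phi_{m(s)}\|_q\le C$ for $j\le3$, and the choice $T=1$ has $\|v_T\|_q\le C\Delta\le C\chi$.

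In both cases, (C.2) gives $|M-M_\star|\le CL\chi\sqrt{\mathcal D}$. It therefore suffices to bound $M_\star$, and we may assume $M_\star\le2M$. The vectors $v_\omega$ give $|n-\mathbf e|M_\star\le2\chi\sqrt{\mathcal D}$. So we may also assume $|n-\mathbf e|\le L^{-C_2}$, where $C_2$ is as large as needed below.

Suppose $\Delta\ge c_0$ and (C.6) fails. Apply Lemma C.1 with $N=L^{11}$, $\rho=R$, and $\tilde\xi=-z_1$. On $[0,\Delta]$ we have $|\beta_\star/\tilde\beta-1|\le CL^{2-C_2}$. For large $C_2$, it follows that $\int T(\beta-\beta_\star)\ge L^{-C}M_\star$. This proves (C.7).

Suppose $\Delta<c_0$. The bounds on $p_R$ and log-concavity give an absolute constant $A$ such that $|(\log p_R)'|\ge1/4$ on $|x|\ge A$. Since $M_\star\le2M\le\Delta^3/2$, we have $p_R(z_1+\alpha s)\le2c_0^2$ for some $s\in[0,\Delta]$. For small $c_0$, this forces $|z_1+\alpha s|\ge A$ on the whole interval. Hence $(\log\beta_\star)'$ has constant sign and modulus at least $1/8$, whereas $|(\log\beta)'|\le\Delta$.

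Let $s_0$ and $s_\star$ be the centroids of $\beta$ and $\beta_\star$ on $[0,\Delta]$. Comparison with exponential densities gives $|s_0-\Delta/2|\le\Delta^3$ and $|s_\star-\Delta/2|\ge c\Delta^2$. For $T=s-s_0$ and small $c_0$,
$$\Big|\int fv_T\Big|=|s_\star-s_0|M_\star\ge c\Delta^2M_\star,\qquad \|v_T\|_q\le C\Big|\int T\Big|+C\Delta\int|T|\le C\Delta^3.$$
Thus $M_\star\le C\Delta\sqrt{\mathcal D}\le C\chi\sqrt{\mathcal D}$. □

*Proof of Proposition 4.2.* *The single-Gaussian objective.* Write $\mathcal V(m)=|m^\perp|^2/2+U(\langle m,\mathbf e\rangle)$, where
$$U'(z)=z-R\int_{-\infty}^{z-\zeta}p_R,\qquad U''(z)=1-Rp_R(z-\zeta).$$
Since $U''$ has at most two zeros, $|\mathcal S|\le3$.

If $|U''(z)|<1/2$, then $Rp_R(z-\zeta)\in(1/2,3/2)$. This forces $|z-\zeta|\le C\log R$, and also $|z-\zeta|\to\infty$ as $R\to\infty$. The integral in $U'$ is then close to $0$ or $1$, so $|U'(z)|\ge R/4$. Thus $|U''|\ge1/2$ wherever $|U'|\le1$. Following $|U'|$ down to zero gives
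$$\operatorname{dist}(\mathcal V(m),\mathcal S)\le|\nabla\mathcal V(m)|^2\qquad\text{whenever }|\nabla\mathcal V(m)|\le1. \tag{C.8}$$
For large $R$, a unit Gaussian gives almost no mass to one of the slabs $|\langle x,\mathbf e\rangle|\le2$ and $|\langle x,\mathbf e\rangle-R|\le2$. Pinsker's inequality gives $\min\mathcal S\ge c$.

*Case (C.7).* By (C.3),
$$\mathcal F(q)-\mathcal V(\bar m)=\mathrm{KL}(q\|\phi_{\bar m})-\int H\beta_\star,\qquad \mathrm{KL}(q\|\phi_{\bar m})\le\int(q-\phi_{\bar m})\log\frac q{\phi_{\bar m}}=\int H\beta.$$
By (C.1), $H\le M/\chi^2$. Therefore
$$|\mathcal F(q)-\mathcal V(\bar m)|\le\int H(\beta+\beta_\star)\le L^C\mathcal D.$$
Translating $q$ at unit speed has marginal norm at most one, so $|\sum_kw_k\nabla\mathcal V(m_k)|\le\sqrt{\mathcal D}$. Using (C.3) again, together with $|B_R'|\le RB_R$, we obtain
$$|\nabla\mathcal V(\bar m)|\le\sqrt{\mathcal D}+R\int H\beta_\star\le\sqrt{\mathcal D}+L^C\mathcal D.$$
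With (C.8), these estimates give $\mathcal D\ge L^{-C}\min\{1,\operatorname{dist}(\mathcal F,\mathcal S)\}$.

Moreover, $M_\star\ge\alpha^2\Delta e^{-CL^2}$ and $\chi\le\Delta e^{CL^2}$. Thus (C.7) also gives $\mathcal D\ge\alpha^4e^{-L^C}$. Both assertions follow in this case, the second because $\min\mathcal S\ge c$.

*Case (C.6).* It suffices to show that $\mathcal D\le L^{-16}$ implies $\mathcal D\ge\mathcal F$. If $q(g-\mathbb E_qg)\in\mathsf T_q$, then (2.4) gives
$$\sqrt{\mathcal D}\ge\sqrt{\operatorname{Var}_qg}-\|f-g\|_{L^2(q)}. \tag{C.9}$$
Let $(a_1,y_1)=(a,0)$ and $(a_2,y_2)=(1-a,R\mathbf e)$, and define the affine functions $\delta_k=\log(w_k\phi_{m_k}/(a_k\phi_{y_k}))$. Then $f=-\log\sum_kr_ke^{-\delta_k}$.

By (C.6), both the gradient of $\delta_2-\delta_1$ and its value at $m_1$ are $O(L^{-9})$. Hence $\|f-\delta_1\|_{L^2(q)}\le CL^{-8}$. Applying (C.9) to $\delta_1$ gives $|m_1|\le CL^{-8}$, and so $|m_2-R\mathbf e|\le CL^{-8}$. Evaluating $\delta_2-\delta_1$ at zero gives $|w_1-a|\le CL^{-7}$. Therefore
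$$\epsilon^2:=\sum_k\Big(w_k|m_k-y_k|^2+\frac{(w_k-a_k)^2}{a_k}\Big)\le CL^{-14}.$$

Now take $g=\sum_kr_k\delta_k$. We have $\|\delta_2-\delta_1\|_{L^4(q)}\le CR\epsilon$, and Hoeffding's lemma gives $0\le g-f\le(\delta_2-\delta_1)^2/8$. Under the labeled law of $(k,x)$, the variable $\delta_k(x)$ has variance $(1+O(\epsilon))\epsilon^2$. Its conditional expectation given $x$ is $g$. Its mean conditional variance is
$$\mathbb E_q\big[r_1r_2(\delta_2-\delta_1)^2\big]\le CR^2e^{-\Delta^2/16}\epsilon^2,$$
because $\mathbb E_q[r_1r_2]\le e^{-\Delta^2/8}$. For $R\ge R_0$, (C.9) therefore gives $\mathcal D\ge0.8\,\epsilon^2$. On the other hand, $\mathcal F$ is at most the KL divergence between the labeled laws, which is $(1/2+O(\epsilon))\epsilon^2$. □

**C.4. Global existence and convergence.**

**Lemma C.3.** *Under the hypotheses of Theorem 4.1, the flow exists for all time, $|\alpha|$ is nondecreasing, and $|m_k|\le CL^2$.*

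*Proof.* Let $h=\dot q/q$ and $u=\log(r_2/r_1)$. Then $h$ is the sum of an affine function and $r_2\dot u$.

*Alignment.* By (C.1), $\int hv_\omega=M\langle\omega,\dot n\rangle$. Equations (2.3) and (C.2) give
$$\dot\alpha=\frac{(1-\alpha^2)M_\star}{\alpha M}.$$
Thus $|\alpha|$ is nondecreasing.

*The equation for $\Delta$.* Take $T(s)=M-\beta(\Delta)(\Delta-s)-\beta(0)s$. Integration by parts gives $\int T\beta'=0$, so $\int r_2v_T=0$. The vector $v_T$ also annihilates affine functions and $r_2\langle\omega,x-m_1\rangle$ for $\omega\perp n$. Equation (2.3) therefore reads
$$\Gamma\dot\Delta=\int T(\beta_\star-\beta),\qquad \Gamma=\int T(s)\,\partial_\rho B_\rho(s-\xi)\big|_{\rho=\Delta}\,\mathrm ds. \tag{C.10}$$

We claim that $\Gamma>0$. If $\Gamma=0$, then $v_T$ is orthogonal to all of $\mathsf T_q$, so $T=0$. This is impossible, since $M>\Delta\min\{\beta(0),\beta(\Delta)\}$. At $\xi=\Delta/2$, the function $T$ is a positive constant, and
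$$\int B_\rho(s-\xi)\,\mathrm ds=\rho\,\mathbb P(|Z+W/\rho|\le\Delta/2)$$
has positive derivative in $\rho$. Continuity in $(\Delta,\xi)$ proves the claim.

Log-concavity gives $\beta(s)\beta(s')\ge\beta(0)\beta(s+s')$ when $s+s'\le\Delta$. Otherwise it gives $\beta(s)\beta(s')\ge\beta(\Delta)\beta(s+s'-\Delta)$. Integrating over the square yields
$$\int T\beta=M^2-\beta(\Delta)\int(\Delta-s)\beta-\beta(0)\int s\beta\ge0. \tag{C.11}$$

*Bounded means.* We have $\mathcal F(q_0)\le L^2/2+\log(1/a)$. At a given time, label the components so that $w_1\ge w_2$. Then $\xi\ge\Delta/2$, and (A.2) gives $|m_1|,|z_1|\le CL$. Fix a large absolute constant $A$. We show that $\dot\Delta\le0$ whenever $\Delta\ge C_3L^2$, for $C_3$ large.

On $[\Delta-3A,\Delta]$ we have $(\log\beta_\star)'\le1/(3A)$. This is immediate if $|\alpha|R\le1/(3A)$. Otherwise $|\alpha|s>|z_1|$ on that interval, so $\beta_\star$ decreases there. Comparison with an exponential density gives $\int(\Delta-s)\beta_\star\ge AM_\star$. Hence
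$$\int T\beta_\star\le M_\star\big(M-A\beta(\Delta)\big).$$
If $M\le A\beta(\Delta)$, then (C.10) and (C.11) give $\dot\Delta\le0$.

Suppose $M>A\beta(\Delta)$. If $\xi\ge\Delta$, log-concavity would give $M/\beta(\Delta)\le1/(2p_\Delta(0))<A$. Thus $\Delta/2\le\xi<\Delta$, and so $\Delta/3\le M\le\Delta$. Also $p_\Delta(\xi)\le p_\Delta(\Delta-\xi)<1/A$. By the exponential tail bound on $p_\Delta$, the two subtracted terms in (C.11) total at most
$$\Delta^2\big[p_\Delta(\Delta-\xi)(\Delta-\xi+C)+p_\Delta(\xi)(\xi+C)\big]\le C\Delta^2/\sqrt A\le M^2/2.$$
Since $M_\star\le R\le M/2$, we get $\int T\beta_\star\le M^2/2\le\int T\beta$. Again $\dot\Delta\le0$. Both means therefore have norm at most $CL^2$.

*No collapse.* It remains to bound $V=w_1w_2\Delta^2$ away from zero. Constants may now depend on $L$ and $\alpha_0$. Let $g=\log(q/\phi_{\bar m})$. For bounded means, $\mathrm{KL}(q\|\phi_{\bar m})$ tends to zero exactly when $V$ does. Its time derivative is $\int g\dot q=\int h\,qg$, since $\bar m$ minimizes $m\mapsto\mathrm{KL}(q\|\phi_m)$.

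Keep $w_1\ge w_2$, and now take $T(s)=w_1w_2(\Delta-s)$. Then $\int T=\int H=V/2$ and $\int|T-H|\le w_2^2\Delta^2$. By (C.3),
$$\|q-\phi_{\bar m}-v_T\|_q\le Cw_2^2\Delta^3\le CV^{3/2}.$$
Equation (C.3) also gives $|q/\phi_{\bar m}-1|\le CVe^{C|\langle x,n\rangle|}$, and Jensen's inequality gives $q/\phi_{\bar m}\ge e^{-V/2}$. Hence $\|qg-(q-\phi_{\bar m})\|_q\le CV^2$.

Finally, $\|h\|_{L^2(q)}\le\|f\|_{L^2(q)}\le C$, while $\beta\le CV$ and $\beta_\star\ge c$ on $[0,\Delta]$. Thus
$$\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(q\|\phi_{\bar m})=\int T(\beta_\star-\beta)+O(V^{3/2})\ge cV-CV^{3/2},$$
which is positive for small $V$. The trajectory stays in a compact set of mixtures with positive weights and distinct means, so it exists for all time. □

*Proof of Theorem 4.1.* By Lemma C.3, Proposition 4.2 applies along the flow, with $CL^2$ in place of $L$ and alignment at least $\alpha_0$. By (2.4), the time needed to reach its threshold $\mathcal F\le L^{-C}$ is at most
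$$L^C\int_{L^{-C}}^{CL^2}\Big(1+\frac1F+\sum_{s\in\mathcal S}\frac1{|F-s|+\alpha_0^4e^{-L^C}}\Big)\mathrm dF\le L^{C'}\big(1+\log(1/\alpha_0)\big).$$
From then on, $\dot{\mathcal F}\le-\mathcal F$. □

## Appendix D. The regularized marginal flow

We use the classical description of moment spaces (Karlin and Studden, 1966, Chapter IV). A vector $c$ satisfies $H_\pm(c)\succ0$ exactly when it is the moment vector of a probability measure with $K$ distinct atoms in $(x_-,x_+)$, and that measure is unique. The Jacobian of this correspondence is a confluent Vandermonde matrix, so $c$ is a smooth coordinate system.

*Proof of Theorem 4.3.* Let $h=\dot q/q$ and $p(x)=\sum_{i=1}^{2K-1}(\nabla^2\mathcal B(c)\dot c)_i\,x^i$. The gradient-flow equation says that, for a suitable constant $\kappa$, the function
$$G=\bar h+\bar f+\tau p-\kappa$$
has a double zero at every mean.

Testing the equation against its own velocity gives $\|h\|_{L^2(q)}\le\sqrt{\operatorname{Var}_qf}$. This is at most $2L^2$, since $f$ is $L$-Lipschitz and $q$ has variance at most $1+L^2/4$. For $\delta=m-m_k$, the Hermite addition formula gives
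$$\int\frac{(\partial_m^j\phi_m)^2}{\phi_{m_k}}=e^{\delta^2}j!\sum_{i=0}^j\binom ji\frac{\delta^{2i}}{i!}\le2^jj!\,e^{2\delta^2}.$$
Since $1/q\le\sum_kw_k/\phi_{m_k}$, Cauchy–Schwarz yields $|G^{(2K)}|\le4L^2e^{L^2}2^K\sqrt{(2K)!}$ on $[x_-,x_+]$. Hermite interpolation and $K\ge21L^2$ then give
$$|G|\le4L^2e^{L^2}(eL^2/K)^K\le e^{-K}\qquad\text{on }[x_-,x_+].$$

Let $\nu'=(1-\epsilon)\nu+\epsilon\mu_0$ with $\epsilon=e^{-K}/L^2$. Write $\pi'=\nu'*\phi$, and let $c'$ be the moment vector of $\nu'$. Then $H_\pm(c')\succ0$. Convexity of KL gives $\mathcal F(\pi')\le e^{-K}$ and $\mathrm{KL}(\pi'\|q_0)\le L^2/2$. Define
$$\mathcal L(t)=\mathrm{KL}(\pi'\|q_t)+\tau D_{\mathcal B}(c',c_t),$$
where $D_{\mathcal B}(c',c)=\mathcal B(c')-\mathcal B(c)-\langle\nabla\mathcal B(c),c'-c\rangle$. Differentiating,
$$\dot{\mathcal L}=-\int(\bar h+\tau p)\,\mathrm d(\nu'-\mu)=\int f(\pi'-q)-\int G\,\mathrm d\nu'\le\mathcal F(\pi')-\mathcal F(q)+e^{-K}.$$

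Thus $D_{\mathcal B}(c',c_t)$ is bounded on bounded time intervals. It equals the sum of $x-\log x-1$ over the eigenvalues $x$ of the two matrices $H_\pm(c_t)^{-1}H_\pm(c')$. Its sublevel sets are therefore compact in $\{H_\pm\succ0\}$, and the flow exists for all time.

Choose $\tau_0$ so that $\tau_0D_{\mathcal B}(c',c_0)\le L^2/2$. Since $\mathcal F$ decreases and $\mathcal L\ge0$, integration gives $t\,\mathcal F(q_t)\le L^2+2te^{-K}$. □
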